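# Moving Change Planes in Functional Response Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-plane quantile regression lets the hyperplane separating two subgroups depend on the quantile level. We ask what happens when it does. With smooth coefficients and a nonzero subgroup effect, the plane can move only by opening a gap in the conditional support of the response. We study curves on a fixed grid, with twice differentiable coefficients, a subgroup effect bounded away from zero, and regression and grouping covariates with product support. If the plane moves at a speed of order $\kappa\le1$, the minimax rate for locating it is
$$n^{-1}+\kappa^{1/3}n^{-2/3}+\kappa n^{-1/2}.$$
At a fixed speed, the check-loss estimator has a cube-root limit when each curve stays on one side of the gap. A new estimator, which fits the widest empty gap, attains the minimax rate. At a fixed speed it is root-$n$ normal, with a covariance matrix of rank at most one. It attains the local asymptotic minimax bound for a family of within-curve dependence structures that includes independent and identical ranks.

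## 1 Introduction

Subgroup analysis looks for parts of a population in which covariates act differently. A change-plane model describes such a part as a half-space of grouping variables, and its quantile version lets the description vary across the response distribution. For a functional response $y(s)$, $s\in[0,1]$, Guan et al. (2025) proposed
$$
Q_{y(s)}(u\mid v)=x^T\beta(s,u)+\tilde x^T\theta(s,u)\,I\{z_1+z_2^T\gamma(u)\ge0\}. \tag{1}
$$
Here $v=(x,z_1,z_2)$, $\tilde x$ is a subvector of $x$, and $u$ is the quantile level. The grouping parameter $\gamma(u)$ is shared by all locations $s$, but may change with $u$.

The available theory says that change planes are easy to locate. The rate $n^{-1}$ was obtained by Chan (1993) for a threshold, by Lee et al. (2018) in quantile regression, and by Yu and Fan (2021) and Kang et al. (2022) for planes. Smoothing the indicator gives normal limits at rates still faster than $n^{-1/2}$ (Seo and Linton, 2007; Zhang et al., 2022; Guan et al., 2025). Yu (2013) and Su and Xu (2019) study thresholds common to several levels. To our knowledge, no estimation theory covers a plane that moves continuously with the level.

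Slower rates are known in neighbouring problems. Cube-root limits occur for maximum score estimation (Manski, 1985; Kim and Pollard, 1990) and for a jump fitted to a continuous regression function (Banerjee and McKeague, 2007; Hidalgo et al., 2019). Smoothed binary regression quantiles also converge more slowly than $n^{-1/2}$ (Horowitz, 1992; Volgushev, 2019). By contrast, a twice differentiable support boundary can be estimated at rate $n^{-2/3}$ (Härdle et al., 1995; Hall et al., 1998; Jirak et al., 2014). We show that a moving plane contains both a maximum score problem and a boundary problem. Our one-sided local fit is adapted from the boundary literature.

This paper makes three contributions. First, under a product-support condition on the covariates, we characterize the smooth coefficients for which (1) is a quantile function on an interval of levels. With a nonzero subgroup effect, motion requires a gap in the conditional support. It is therefore incompatible with the independence condition in Assumption 1(ii) of Guan et al. (2025).

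Second, on a fixed grid and under the smoothness and positivity conditions of Section 3, we find the minimax rate at every speed $\kappa\le1$. It has three regimes, of which only the first is classical.

| Speed | Minimax rate for $\gamma(\tau)$ |
|---|---|
| $\kappa\le n^{-1}$ | $n^{-1}$ |
| $n^{-1}\le\kappa\le n^{-1/4}$ | $\kappa^{1/3}n^{-2/3}$ |
| $n^{-1/4}\le\kappa\le1$ | $\kappa n^{-1/2}$ |

Third, at a fixed speed we obtain limit distributions. The check-loss estimator has exact order $n^{-1/3}$ when each curve stays on one side of the gap. Our estimator is within $O_p(n^{-2/3})$ of the true parameter evaluated at the sample quantile of the *unobserved* ranks. This gives a root-$n$ normal limit, which is efficient for the dependence structures specified in Section 4.

Section 2 describes the structure of a moving plane. Section 3 constructs and analyzes the estimators, and Section 4 gives lower bounds. Section 5 works out an example, and Section 6 concludes. The proofs are in the Supplementary Material.

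## 2 Structure of a moving plane

Fix a level $\tau$ in an open interval $J$ whose closure lies in $(0,1)$. We say that (1) *holds on* $J$ if, for each $s$ and almost every $v$, its right side is a conditional $u$-th quantile for every $u\in J$. Write $w=(x,z_2)$, and let dots denote derivatives in $u$.

**Assumption 1.**

(i) The support of $w$ is a compact product $\mathcal X\times\mathcal Z$, and $E(xx^T)$ and $E(z_2z_2^T)$ are nonsingular.

(ii) Given $w$, the variable $z_1$ has a continuous density $f(\cdot\mid w)$. Uniformly in $w$, this density is bounded above, and is bounded away from zero on each bounded interval.

Assumption 1 allows dependent covariates and an intercept in both $x$ and $z_2$. It excludes nonconstant variables shared by the regression and the plane. Conditions like (ii) are usual in change-plane and binary response models.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\beta(s,\cdot)$, $\theta(s,\cdot)$ and $\gamma$ are continuously differentiable on $J$.*

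*(i) For a given $s$, the right side of (1) is nondecreasing on $J$ for almost every $v$ if and only if, for all $u\in J$ and $w\in\mathcal X\times\mathcal Z$,*
$$
x^T\dot\beta\ge0,\qquad x^T\dot\beta+\tilde x^T\dot\theta\ge0,\qquad (\tilde x^T\theta)(z_2^T\dot\gamma)\ge0. \tag{2}
$$

*(ii) Suppose that (1) holds on $J$, $\dot\gamma(\tau)\ne0$ and $\theta(s_0,\tau)\neq0$. Then $\tilde x^T\theta(s,\tau)$ cannot take both signs as $(s,x)$ varies. With positive probability, the conditional support of $y(s_0)$ has a gap. The error $y(s_0)-Q_{y(s_0)}(\tau\mid v)$ is not independent of $z_1$ given $w$.*

*(iii) Suppose that (1) holds on $J$ and that $y$, $\beta$ and $\theta$ are continuous in $s$. Consider $v$ having a level $u^*\in J$ with $z_1+z_2^T\gamma(u^*)=0$, $z_2^T\dot\gamma(u^*)>0$ and $\min_s\tilde x^T\theta(s,u^*)>0$. For almost every such $v$, the curve lies wholly below the gap with conditional probability $u^*$, and wholly above it otherwise.*

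**Remark 1.** Under the conditions of Theorem 1, a subgroup effect that changes sign along the curve forces $\dot\gamma(\tau)=0$. So does a nonzero effect of a centred scalar $\tilde x$, which is the specification in the stock application of Guan et al. (2025). The theorem places no restriction on a model imposed at one level only.

**Remark 2.** A moving plane describes individual thresholds. A subject of rank $U$ changes regime when $z_1$ passes $-z_2^T\gamma(U)$, so subjects of different ranks change at different points.

## 3 Estimation procedure

We observe $n$ independent copies of $v$ and $y_j=y(s_j)$, $j\le m$, with $m$ fixed. Put $\beta_j=\beta(s_j,\cdot)$, $\theta_j=\theta(s_j,\cdot)$ and $\alpha=(\beta_j,\theta_j)_{j\le m}$. For a speed $\kappa\in(0,1]$, let $\eta=(\alpha,\gamma/\kappa)$. Define the linear forms
$$
\ell_{j0}(\eta)=x^T\beta_j,\qquad \ell_{j1}(\eta)=x^T\beta_j+\tilde x^T\theta_j,\qquad \ell_*(\eta)=z_2^T\gamma/\kappa,
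$$
whose dependence on $w$ is suppressed. Fix a compact rectangle $\Theta$ and a constant $K$, and set
$$
\mathcal B=\{b:\|b\|\le K,\ \ \ell(b)\ge1/K\text{ for all }2m+1\text{ forms }\ell\text{ and all }w\in\mathcal X\times\mathcal Z\}.
$$

Let $Q_j(v;\eta)$ be the right side of (1) at $s_j$ and the parameter $\eta$. The *check-loss estimator* $\tilde\eta=(\tilde\alpha,\tilde\gamma/\kappa)$ minimizes
$$
\frac1{nm}\sum_{i,j}\rho_\tau\{y_{ij}-Q_j(v_i;\eta)\},\qquad \rho_\tau(t)=t\{\tau-I(t\le0)\},
$$
over $(\alpha,\gamma)\in\Theta$, up to an error $O(1/n)$. This tolerance accommodates a bounded roughness penalty with weight $O(1/n)$.

### 3.1 Gap algorithm

Near $\tau$, the path $u\mapsto\eta(u)$ is close to a line $a+tb$ with $b\in\mathcal B$. Along this line, the plane passes through $v$ at
$$t(v;a,b)=-\{z_1/\kappa+\ell_*(a)\}/\ell_*(b).$$
The line therefore predicts a gap for $y_j$ with edges
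$$
G_{jk}(v;a,b)=\ell_{jk}\{a+t(v;a,b)\,b\},\qquad k=0,1 .
$$
The edges do not depend on how the line is parametrized. We use them to find the line, and then count observations to find the point on it that belongs to level $\tau$. Let $Q_j^+$ be $Q_j$ with $\tilde x^T\theta_j$ replaced by its positive part.

**Algorithm 1 (gap estimator).** Put $h=(n\kappa)^{-1/3}$.

- **Step 1.** Compute $\tilde\eta$ and $\mathcal I=\{i:|z_{1i}+z_{2i}^T\tilde\gamma|\le\kappa h\}$.
- **Step 2.** Call $(a,b)$ admissible if $\|a-\tilde\eta\|\le h^{1/2}$, $b\in\mathcal B$, and no $y_{ij}$ with $i\in\mathcal I$ satisfies $G_{j0}(v_i;a,b)<y_{ij}<G_{j1}(v_i;a,b)$. Let $(\hat a,\hat b)$ maximize $\sum_{i\in\mathcal I}\sum_j(G_{j1}-G_{j0})(v_i;a,b)$ over this compact set.
- **Step 3.** For all $i\le n$ and $j\le m$, compute $T_{ij}=\inf\{t:Q_j^+(v_i;\hat a+t\hat b)\ge y_{ij}\}$. Let $\hat t$ be the $\lceil nm\tau\rceil$-th smallest of these values.
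- **Output.** Return $\hat\eta=(\hat\alpha,\hat\gamma/\kappa)=\hat a+\hat t\hat b$. If no line is admissible, or this point is farther than 1 from $\tilde\eta$, return $\tilde\eta$ instead.

### 3.2 Properties of the estimators

Fix a covariate law satisfying Assumption 1. Let $\mathcal P(\kappa)$ be the class of laws that also satisfy the following.

**Assumption 2.** Model (1) holds on $J$ at $s_1,\dots,s_m$, and for $u\in J$:

(i) $(\alpha(u),\gamma(u))\in\Theta$;

(ii) $\eta$ is twice continuously differentiable, $\|\ddot\eta(u)\|\le K$ and $\dot\eta(u)\in\mathcal B$;

(iii) $\tilde x^T\theta_j(u)\ge1/K$ for all $j$ and $x\in\mathcal X$.

The positivity conditions are strict versions of (2). The case of opposite signs follows by exchanging the subgroups. Dependence within a curve is unrestricted and may vary with $v$.

Write $y_{ij}=Q_{y(s_j)}(U_{ij}\mid v_i)$, where each rank $U_{ij}$ is uniform given $v_i$. Let $\hat U$ be the $\lceil nm\tau\rceil$-th smallest rank. Unless a law is said to be fixed, stochastic orders hold along every sequence $\kappa=\kappa_n\in(0,1]$ and $P_n\in\mathcal P(\kappa_n)$.

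**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) We have $\tilde\gamma-\gamma(\tau)=O_p(n^{-1}+\kappa^{2/3}n^{-1/3})$ and $\tilde\alpha-\alpha(\tau)=O_p(n^{-1/2}+\kappa^{1/6}n^{-1/3})$.*

*(ii) Fix $P\in\mathcal P(1)$ with $\eta(\tau)$ interior to $\Theta$. Suppose that $y_1,\dots,y_m$ almost surely lie on the same side of their gaps, as in Theorem 1(iii) or when $m=1$. Then*
$$
n^{1/3}\{\tilde\gamma-\gamma(\tau)\}\xrightarrow{d}\arg\min_g\{\tfrac12g^TVg+W(g)\},
$$
*and the limit is almost surely nonzero. Here $W$ is a centred Gaussian process with $W(0)=0$, and*
$$
V=E\frac{f_0\bar\theta\,z_2z_2^T}{z_2^T\dot\gamma(\tau)},\qquad E\{W(g)-W(g')\}^2=\tau(1-\tau)E\{f_0\bar\theta^2|z_2^T(g-g')|\},
$$
*where $f_0=f(-z_2^T\gamma(\tau)\mid w)$ and $\bar\theta=m^{-1}\sum_j\tilde x^T\theta_j(\tau)$.*

**Remark 3.** The check loss is linear in the fitted value across the gap. Near the plane, it therefore records only the side on which a curve falls. It becomes a weighted maximum score criterion and discards the position of the gap.

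**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $n\kappa\to\infty$, then $\hat\eta=\eta(\hat U)+O_p\{(n\kappa)^{-2/3}\}$.*

*(ii) At every speed, $\hat\gamma-\gamma(\tau)=O_p\{r_n(\kappa)\}$, where*
$$r_n(\kappa)=n^{-1}+\kappa^{1/3}n^{-2/3}+\kappa n^{-1/2}.$$

*(iii) If $n^{1/4}\kappa\to\infty$, then*
$$
\sqrt n\{\hat\eta-\eta(\tau)\}=\dot\eta(\tau)\,\xi_n+o_p(1),\qquad \xi_n=\frac1{m\sqrt n}\sum_{i,j}\{\tau-I(U_{ij}\le\tau)\}.
$$
*For a fixed law and fixed $\kappa$, the limit is $N\{0,\sigma^2\dot\eta(\tau)\dot\eta(\tau)^T\}$, where $\sigma^2=\operatorname{Var}\{m^{-1}\sum_jI(U_{1j}\le\tau)\}\le\tau(1-\tau)$.*

**Remark 4.** At a fixed speed, all coefficients share a single first-order error, an error in the level. Any contrast $e^T\eta(\tau)$ with $e^T\dot\eta(\tau)=0$ is estimated with error $O_p(n^{-2/3})$. An example is a slope of a plane that moves parallel to itself.

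**Remark 5.** The rate in (ii) does not require knowledge of $\kappa$. Fix $\tau_1<\tau_2$ in $J$. Truncate $\|\tilde\gamma(\tau_2)-\tilde\gamma(\tau_1)\|$ to $[1/n,1]$ and round it up to a power of two, giving $\hat\kappa$.

If $n\kappa\to\infty$, Theorem 2(i) gives $C_0^{-1}\le\hat\kappa/\kappa\le C_0$ with probability tending to one, where $C_0$ is determined by $K$, $\mathcal Z$ and $\tau_2-\tau_1$. Only boundedly many powers of two lie in this range, and Assumption 2 holds for each with constant $C_0K$. Theorem 3(ii) therefore applies to Algorithm 1 run with $(\hat\kappa,C_0K)$. If $n\kappa$ is bounded, then $\hat\kappa=O_p(1/n)$, and the output rule gives $\|\hat\gamma-\tilde\gamma\|\le\hat\kappa$.

## 4 Lower bounds

The lower bounds perturb a model lying inside the class.

**Assumption 3.** There are continuously differentiable functions $(\alpha^0,\gamma^0)$ on $(0,1)$ satisfying (2). On an open interval containing the closure of $J$, they satisfy Assumption 2(i)–(iii) with $\kappa=1$, with a constant smaller than $K$, and with values interior to $\Theta$.

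This holds if $\tilde x$ and $z_2$ contain an intercept and $K$ and $\Theta$ are large enough; see Section 5.

For $\pi\in[0,1]$, let $P_\pi$ be the law with these coefficients and the following ranks. Independently of $v$, they are all equal with probability $\pi$, and are mutually independent otherwise. Under $P_\pi$, we have $\sigma^2=\nu\tau(1-\tau)$ with $\nu=\pi+(1-\pi)/m$.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold.*

*(i) There is $c>0$ such that, for all $n$ and all $\kappa\in(0,1]$,*
$$
\inf_{\check\gamma}\sup_{P\in\mathcal P(\kappa)}P\{\|\check\gamma-\gamma_P(\tau)\|\ge c\,r_n(\kappa)\}\ge\tfrac14 .
$$

*(ii) Let $L\ge0$ be bounded and continuous, with symmetric convex sublevel sets. Let $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. For every estimator $\check\eta$,*
$$
\liminf_n\sup_{P\in\mathcal P(1):\,\|P-P_\pi\|_{TV}\le\delta_n}E_PL[\sqrt n\{\check\eta-\eta_P(\tau)\}]\ \ge\ EL\{\sigma\dot\eta(\tau)Z\},
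$$
*where $Z\sim N(0,1)$ and $\sigma,\dot\eta$ are those of $P_\pi$. For $\check\eta=\hat\eta$, the supremum converges to the right side.*

**Remark 6.** Theorems 3(ii) and 4(i) identify $r_n(\kappa)$ as the minimax rate. In particular, no estimator, smoothed or otherwise, is faster than $n^{-1/2}$ uniformly over $\mathcal P(1)$.

## 5 An example

Take $x=\tilde x=z_2=1$, a fixed $\kappa$, and
$$
y(s)=\mu(s)+U+\theta(s)\,I\{z_1+\kappa(U-\tau)\ge0\}.
$$
Here $U$ is uniform and independent of $z_1$, and $\mu$ and $\theta>0$ are continuous. Then $\gamma(u)=\kappa(u-\tau)$, so $\gamma(\tau)=0$. Theorems 2 and 3, with Brownian scaling, give
$$
n^{1/3}\tilde\gamma\xrightarrow{d}\Big\{\frac{4\tau(1-\tau)\kappa^2}{f(0)}\Big\}^{1/3}\arg\min_g\{g^2+\mathbb B(g)\},\qquad \sqrt n\,\hat\gamma\xrightarrow{d}N\{0,\kappa^2\tau(1-\tau)\},
$$
where $\mathbb B$ is two-sided standard Brownian motion.

The first limit involves neither $\theta$ nor $m$, so a larger effect or a finer grid does not improve it. The second is also the limit of the sample quantile of the unobserved values $\gamma(U_i)$. To first order, nothing is lost by not seeing the individual thresholds.

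## 6 Conclusion

Under our conditions, a plane that varies with the quantile level opens a gap in the response distribution. The gap slows the check-loss estimator, but it also reveals the path of the parameters. At a fixed speed, only the position of level $\tau$ on that path carries a root-$n$ error.

Two directions remain. One is to allow variables shared by $x$ and $z_2$, in which case the gap may leave more than one direction undetermined. The other is to find the efficiency bound under arbitrary within-curve dependence and on growing grids. We have not studied the computation or finite-sample performance of Algorithm 1.

## Supplementary Material

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $\kappa$ or $P$. Let $\mathbb P_n$ be the empirical measure. For a VC-subgraph class with envelope $F$, we use
$$
E\sup_\psi|(\mathbb P_n-P)\psi|\le Cn^{-1/2}(PF^2)^{1/2}, \tag{S1}
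$$
where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Every class below is described by boundedly many polynomial inequalities of bounded degree in boundedly many parameters. Fixed functions of the data and ranks are treated as extra data coordinates. The VC indices are therefore uniformly bounded (Goldberg and Jerrum, 1995).

### S.1 Proof of Theorem 1

(i) If the first or second inequality fails at $(u,w)$, it fails on a neighbourhood. The right side of (1) then decreases there when $-z_1$ or $z_1$, respectively, is large.

If the third fails, take $u_1<u_2$ close to $u$, a nearby $w$, and $z_1$ strictly between $-z_2^T\gamma(u_1)$ and $-z_2^T\gamma(u_2)$. The indicator switches between $u_1$ and $u_2$, and the right side changes by $-|\tilde x^T\theta(s,u)|+o(1)<0$. In each case the offending set of $v$ has positive probability.

Conversely, assume (2) and fix $w$. By Sard's lemma, for almost every $z_1$, all zeros of $u\mapsto z_1+z_2^T\gamma(u)$ are simple. They are therefore finite in number on compact subintervals of $J$. The right side of (1) is nondecreasing between zeros, and its jump at a zero is $\tilde x^T\theta\operatorname{sign}(z_2^T\dot\gamma)\ge0$.

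(ii) Some $z_2\in\mathcal Z$ has $z_2^T\dot\gamma(\tau)\ne0$. The third inequality in (2) and the product support give the sign assertion.

Some $x\in\mathcal X$ has $\tilde x^T\theta(s_0,\tau)\ne0$. For $w$ near this pair and $u$ near $\tau$, the quantile function at $z_1=-z_2^T\gamma(u)$ jumps at $u$. A jump is a gap in the support. If the error law given $w$ were the same for almost every $z_1$, its quantile function would have uncountably many jumps, which is impossible.

(iii) Almost surely, $y(s)$ avoids the open interval from $x^T\beta(s,u^*)$ to $x^T\beta(s,u^*)+\tilde x^T\theta(s,u^*)$ at every rational $s$. By continuity it does so at every $s$. The locations below and above the gap form disjoint closed sets covering $[0,1]$, so one set is empty. At any fixed location, the probability of lying below is $u^*$. ∎

### S.2 Proof of Theorem 2

Let $\zeta=z_1+z_2^T\gamma(\tau)$, $\omega=\min(|\zeta|/\kappa,1)$ and $Q_j^0=Q_j(v;\eta(\tau))$. Let $F_j(\cdot\mid v)$ be the conditional distribution function of $y_j$, and put
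$$\psi_\eta=m^{-1}\sum_j[\rho_\tau\{y_j-Q_j(v;\eta)\}-\rho_\tau(y_j-Q_j^0)].$$
Then
$$
E(\psi_\eta\mid v)=\frac1m\sum_j\int_{Q_j^0}^{Q_j(v;\eta)}\{F_j(y\mid v)-\tau\}\,dy. \tag{S2}
$$

**Part (i).** For $|u-\tau|<c\omega$, the indicator in (1) is constant and the quantile function is $C$-Lipschitz. Hence $|F_j(y\mid v)-\tau|\ge c\min(|y-Q_j^0|,\omega)$. The $j$-th integral in (S2) is thus at least $cR_j\min(R_j,\omega)$, where $R_j=|Q_j(v;\eta)-Q_j^0|$.

Put $\delta_\alpha=\alpha-\alpha(\tau)$ and $\delta_\gamma=\gamma-\gamma(\tau)$. Choose $A$ with $|z_2^T\gamma|\le A-1$ throughout $\Theta$ and $\mathcal Z$. For $z_1\in[A,A+1]$ both indicators equal one, and for $z_1\in[-A-1,-A]$ both vanish. On these sets $\omega=1$, so Assumption 1 gives $P\psi_\eta\ge c\|\delta_\alpha\|^2$.

If $\|\delta_\alpha\|$ is below a small constant, then $R_j\ge1/(2K)$ wherever the indicators disagree. Given $w$, they disagree for $\zeta$ between $0$ and $-z_2^T\delta_\gamma$. Integrating $\omega$ over this interval gives
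$$P\psi_\eta\ge cE\min\{(z_2^T\delta_\gamma)^2/\kappa,\ |z_2^T\delta_\gamma|\}.$$
Moreover, $|z_2^T\delta_\gamma|\ge c\|\delta_\gamma\|$ with probability at least $c$. For larger $\|\delta_\alpha\|$, the first bound suffices because $\Theta$ is bounded. On all of $\Theta$, therefore,
$$
P\psi_\eta\ge c\,d^2,\qquad d^2:=\|\delta_\alpha\|^2+\min(\|\delta_\gamma\|^2/\kappa,\|\delta_\gamma\|). \tag{S3}
$$

On $\{d\le r\}$ we have $\|\delta_\gamma\|\le\sqrt\kappa\,r+r^2$. The functions $\psi_\eta$ then have envelope $Cr+CI\{|\zeta|\le C(\sqrt\kappa\,r+r^2)\}$, whose $L_2$ norm is at most $C(r+\kappa^{1/4}r^{1/2})$.

Let $\epsilon_n=n^{-1/2}+\kappa^{1/6}n^{-1/3}$. By (S1), the expected supremum of $|(\mathbb P_n-P)\psi_\eta|$ over $\{d\le2^l\epsilon_n\}$ is at most $C2^l\epsilon_n^2$. Also $\mathbb P_n\psi_{\tilde\eta}\le C/n\le C\epsilon_n^2$. For large $l$, (S3) and Markov's inequality bound the probability of $2^{l-1}\epsilon_n<d(\tilde\eta)\le2^l\epsilon_n$ by $C2^{-l}$. Summing gives $d(\tilde\eta)=O_p(\epsilon_n)$. Part (i) follows because
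$$\sqrt\kappa\,\epsilon_n+\epsilon_n^2\le C(n^{-1}+\kappa^{2/3}n^{-1/3}).$$

**Part (ii).** Now $h=n^{-1/3}$. Put $\eta=\eta(\tau)+h(a,g)$, with $(a,g)$ in a compact set. All estimates below are uniform on that set.

First consider $v$ for which the indicators agree, and let $k=I(\zeta\ge0)$. If $\zeta\ne0$, then $F_j(\cdot\mid v)$ has derivative $1/\ell_{jk}\{\dot\eta(\tau)\}$ at $Q_j^0$. It is also $K$-Lipschitz on a neighbourhood of fixed size. By dominated convergence, these $v$ contribute to $h^{-2}P\psi_\eta$ the limit
$$
H(a)=\frac1{2m}\sum_jE\frac{\ell_{jk}\{(a,0)\}^2}{\ell_{jk}\{\dot\eta(\tau)\}},
$$
which is a positive definite quadratic form.

Where the indicators disagree, $|\zeta|\le Ch$. The plane passes through $v$ at level $u^*=\tau-\zeta/\{z_2^T\dot\gamma(\tau)\}+O(h^2)$. The limits of integration in (S2) are within $O(h)$ of the gap edges. The integrand equals $u^*-\tau$ on the gap and is $O(h)$ on the rest of the range. Thus
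$$E(\psi_\eta\mid v)=\bar\theta|\zeta|/\{z_2^T\dot\gamma(\tau)\}+O(h^2).$$
Integrating over $\zeta$ and combining the two cases gives $h^{-2}P\psi_\eta\to H(a)+g^TVg/2$.

Let $B$ indicate that the curve is below the gap, so that $E(B\mid v)=u^*=\tau+O(h)$ when $|\zeta|\le Ch$. Since no response lies inside a gap,
$$
\psi_\eta=\varphi_g+O(h),\qquad\varphi_g=\bar\theta(B-\tau)\{I(\zeta+hz_2^Tg\ge0)-I(\zeta\ge0)\}.
$$
By (S1), the remainder contributes $O_p(h^{1/2})$ to $h^{-2}(\mathbb P_n-P)\psi_\eta$. The main term is $\sqrt n(\mathbb P_n-P)h^{-1/2}\varphi_g$.

The envelope $Ch^{-1/2}I(|\zeta|\le Ch)$ has bounded second moment and is $o(\sqrt n)$. The means of $h^{-1/2}\varphi_g$ tend to zero. Moreover, $h^{-1}P(\varphi_g-\varphi_{g'})^2$ is at most $C\|g-g'\|$ and converges to the stated increment variance. The central limit theorem for classes changing with $n$ gives weak convergence to $W$ on compact sets (van der Vaart and Wellner, 1996, Theorem 2.11.22).

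Since $V$ is positive definite and $W$ has nondegenerate increments, $g^TVg/2+W(g)$ has a unique minimizer (Kim and Pollard, 1990, Lemmas 2.5 and 2.6). Part (i) gives tightness, and the argmin theorem gives the stated limit. Along a ray, $W$ is a nondegenerate Brownian motion. The criterion therefore takes negative values near zero, so its minimizer is not zero. ∎

### S.3 Proof of Theorem 3

Assume first that $n\kappa\to\infty$, so that $h\to0$ and $n\kappa h^3=1$. Put $a_0=\eta(\tau)$ and $b_0=\dot\eta(\tau)$. Theorem 2(i) gives $\tilde\eta-a_0=O_p(h)$. It is therefore enough to work on $\{\|\tilde\eta-a_0\|\le Mh\}$ for an arbitrary fixed $M$. Constants may now depend on $M$, and $n$ is large.

For $\|\eta'-a_0\|\le Mh$, define the window
$$\mathcal W(\eta')=\{v:|z_1/\kappa+\ell_*(\eta')|\le h\}.$$
All these windows lie in a nonrandom set $\overline{\mathcal W}=\{|z_1/\kappa+\ell_*(a_0)|\le Ch\}$, whose probability is at most $C\kappa h$.

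On $\overline{\mathcal W}$, we have $t_0:=t(v;a_0,b_0)=O(h)$. The true plane passes through $v$ at level $u^*(v)=\tau+t_0+O(h^2)$, and the true edges are
$$
G^0_{jk}(v):=\ell_{jk}\{\eta(u^*)\}=G_{jk}(v;a_0,b_0)+O(h^2). \tag{S4}
$$

**Step 1: the edges determine the line.** Define the outward displacements
$$\Delta_{jk}(v)=(2k-1)\{G_{jk}(v;a,b)-G_{jk}(v;a_0,b_0)\}.$$
Since $z_1/\kappa=-\ell_*(a_0+t_0b_0)$, we have the exact identity
$$
\Delta_{jk}=(2k-1)\Lambda_{jk}^b(a-a_0-t_0b_0),\qquad \Lambda^b_{jk}=\ell_{jk}-\frac{\ell_{jk}(b)}{\ell_*(b)}\,\ell_* . \tag{S5}
$$

Clearly $\Lambda_{jk}^b(b)=0$. Conversely, suppose that $\Lambda_{jk}^b(\delta)=0$ almost surely for all $j,k$. By continuity,
$$\ell_{jk}(\delta)/\ell_{jk}(b)=\ell_*(\delta)/\ell_*(b)\quad\text{on }\mathcal X\times\mathcal Z.$$
The left side depends only on $x$ and the right side only on $z_2$, so all these ratios equal one constant $\lambda$. Every form then annihilates $\delta-\lambda b$, and nonsingularity gives $\delta=\lambda b$.

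Let $\Pi_b$ be the projection onto $b^\perp$. Compactness of $\{(b,\delta):b\in\mathcal B,\ \delta\perp b,\ \|\delta\|=1\}$ yields
$$\sum_{j,k}E|\Lambda_{jk}^b(\delta)|\ge c\|\Pi_b\delta\|.$$

Given $w$, a window corresponds to an interval of $t_0$ of length at least $ch$ inside $[-Ch,Ch]$. The density of $t_0$ there is at least $c\kappa$. On such an interval, $\int|A_1-A_2t|\,dt\ge ch(|A_1|+h|A_2|)$. Define
$$D(a,b)=\|\Pi_b(a-a_0)\|+h\|\Pi_bb_0\|.$$
From (S5) we obtain
$$
\sup_{\overline{\mathcal W}}|\Delta_{jk}|\le CD,\qquad P\Big(I_{\mathcal W(\eta')}\sum_{j,k}|\Delta_{jk}|\Big)\ge c\kappa hD. \tag{S6}
$$

**Step 2: the fitted gap is not too narrow.** Let $e$ have $\beta_j$-block $K\dot\beta_j(\tau)$, $\theta_j$-block $-C\theta_j(\tau)$, and zero last block. For large $C$, we have $\ell_{j0}(e)\ge1$, $\ell_{j1}(e)\le-1$ and $\ell_*(e)=0$. By (S4), the line $(a_0+C'h^2e,b_0)$ predicts gaps contained in the true gaps when $C'$ is large. It is therefore admissible.

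From now on, $\Delta_{jk}$ and $D$ refer to $(\hat a,\hat b)$, and $\mathcal W=\mathcal W(\tilde\eta)$. Integrals under $P$ hold these estimates fixed. Comparison with the admissible line gives
$$\mathbb P_n\Big(I_{\mathcal W}\sum_{j,k}\Delta_{jk}\Big)\ge-Ch^2\,\mathbb P_n(\overline{\mathcal W}).$$

As the line and the window vary with $D>0$, the functions $I_{\mathcal W(\eta')}\sum\Delta_{jk}/D$ have envelope $CI_{\overline{\mathcal W}}$. By (S1), their empirical errors, and that of $I_{\overline{\mathcal W}}$, are uniformly $O_p\{(\kappa h/n)^{1/2}\}=o_p(\kappa h)$. With probability tending to one, therefore,
$$
P\Big(I_{\mathcal W}\sum_{j,k}\Delta_{jk}\Big)\ge-\kappa h\{Ch^2+o_p(1)D\}. \tag{S7}
$$

**Step 3: $D=O_p(h^2)$.** Suppose that $D\ge Rh^2$ for a large fixed $R$. Adding (S7) to the second inequality in (S6) gives $P\{I_{\mathcal W}\sum(\Delta_{jk})_+\}\ge c\kappa hD$, outside an event of vanishing probability. Since $|\Delta_{jk}|\le CD$, there is a pair $(j,k)$ for which
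$$
S=\{v\in\mathcal W:\Delta_{jk}(v)\ge c_1D\}\quad\text{has}\quad P(S)\ge c_2\kappa h.
$$
The constants $c_1$ and $c_2$ do not depend on $R$.

Put $\epsilon=c_3Rh^2$, and define the layers
$$A_{j0}=\{u^*-\epsilon<U_j<u^*\},\qquad A_{j1}=\{u^*<U_j<u^*+\epsilon\}.$$
Each has conditional probability $\epsilon$ given $v\in\overline{\mathcal W}$. On $A_{jk}$, the response lies outside the true gap and within $C\epsilon$ of $G_{jk}^0$.

On $S$, the fitted edge lies beyond $G_{jk}^0$ by at least $(c_1R-C)h^2$. This exceeds $C\epsilon$ when $c_3$ is small and $R$ is large. The opposite fitted edge is within $o(1)$ of its true position, because admissibility gives $D\le Ch^{1/2}$, while the true gap has width at least $1/K$. An observation in $S\cap A_{jk}$ would therefore lie inside the fitted gap. Admissibility forces
$$
\mathbb P_n(S\cap A_{jk})=0,\qquad\text{although}\qquad P(S\cap A_{jk})\ge c_2\kappa h\epsilon=c_2c_3R/n.
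$$

The possible sets $S\cap A_{jk}$ form a VC class whose members lie in $\overline{\mathcal W}\cap A_{jk}$. This set has probability at most $CR/n$. By (S1), the expected largest empirical error over the class is at most $C\sqrt R/n$. Markov's inequality and a union over the $2m$ pairs bound the probability of $D\ge Rh^2$ by $CR^{-1/2}+o(1)$.

**Step 4: the level.** Let $\hat F$ be the empirical distribution function of all $nm$ ranks. For fixed $t$,
$$\{\sqrt n(\hat U-\tau)\le t\}=\{\hat F(\tau+t/\sqrt n)\ge\tau\}.$$
The variable $\sqrt n\{\hat F(\tau+t/\sqrt n)-\hat F(\tau)\}$ has mean $t$ and variance at most $|t|/\sqrt n$. The event is thus $\{\xi_n\le t+o_p(1)\}$. Since $\xi_n$ is tight, applying this on a finite grid of values of $t$, as in Ghosh (1971), gives
$$
\sqrt n(\hat U-\tau)=\xi_n+o_p(1). \tag{S8}
$$

Because $n^{-1/2}=o(h)$, we have $|\hat U-\tau|\le h$ with probability tending to one. Taylor's formula and the definition of $D$ then give a $t^*$ with
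$$\|\hat a+t^*\hat b-\eta(\hat U)\|\le\varepsilon:=D+Kh^2.$$

Since $\hat b\in\mathcal B$, every form is at least as large at $\hat a+(t^*+C\varepsilon)\hat b$ as at $\eta(\hat U)$. Likewise, every form is at most as large at $\hat a+(t^*-C\varepsilon)\hat b$ as at $\eta(\hat U-\varepsilon)$.

The function $Q_j^+$ equals $\ell_{j0}$ if $z_1/\kappa+\ell_*<0$, and equals $\max(\ell_{j0},\ell_{j1})$ otherwise. It is therefore nondecreasing in each form. At $\eta(u)$ it equals the true quantile, which is strictly increasing on $J$. Consequently,
$$
U_{ij}\le\hat U\ \Rightarrow\ T_{ij}\le t^*+C\varepsilon,\qquad U_{ij}\ge\hat U\ \Rightarrow\ T_{ij}\ge t^*-C\varepsilon.
$$
Hence $|\hat t-t^*|\le C\varepsilon$, and $\hat a+\hat t\hat b=\eta(\hat U)+O_p(h^2)$. The fallback in the output rule is used with vanishing probability. This proves (i).

Part (iii) follows from (i), (S8) and Taylor's formula, because $\sqrt n\,h^2\to0$ exactly when $n^{1/4}\kappa\to\infty$.

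For (ii), pass to a subsequence on which $n\kappa$ either diverges or is bounded. In the first case, the error is $O_p(\kappa h^2+\kappa n^{-1/2})$, and $\kappa h^2=\kappa^{1/3}n^{-2/3}$. In the second, the output rule gives $\|\hat\gamma-\tilde\gamma\|\le\kappa=O(1/n)$, and Theorem 2(i) gives $\tilde\gamma-\gamma(\tau)=O_p(1/n)$. ∎

### S.4 Proof of Theorem 4

At speed $\kappa$, take $\alpha=\alpha^0$ and $\gamma(u)=\gamma^0(\tau)+\kappa\{\gamma^0(u)-\gamma^0(\tau)\}$. By Theorem 1(i), the responses $y_j=Q_j(v;\eta(U_j))$ define a law in $\mathcal P(\kappa)$. The constraints of the class hold with a margin that does not depend on $\kappa$.

**A submodel.** Let $\chi$ be smooth on $[0,1]$ with $\int\chi=0$, and put $\bar\chi=m^{-1}\sum_j\chi(U_j)$. Under the rank law of $P_\pi$,
$$E(\bar\chi\mid U_j)=\nu\chi(U_j),\qquad E\bar\chi^2=\nu\textstyle\int\chi^2.$$
Multiply this rank law by $1+\epsilon\bar\chi/\nu$, and keep the map from $(U,v)$ to the responses unchanged. Each $U_j$ now has distribution function $H_\epsilon(u)=u+\epsilon\int_0^u\chi$. The new law satisfies (1) with $\eta_\epsilon=\eta\circ H_\epsilon^{-1}$, and lies in $\mathcal P(\kappa)$ for small $|\epsilon|$. Moreover,
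$$
\partial_\epsilon\eta_\epsilon(\tau)\big|_{\epsilon=0}=-\dot\eta(\tau)\int_0^\tau\chi. \tag{S9}
$$

**Part (i).** Suppose that two sample laws are within total variation distance $1/2$. Under one of them, any estimator errs by at least half the distance between their parameters with probability at least $1/4$. We give three such pairs, with $\pi=1$ and common rank $U$. Let $e$ be a unit vector and $c_0$ a small constant.

(a) Use the submodel with $\int_0^\tau\chi\neq0$ and $\epsilon=c_0/\sqrt n$. The chi-square divergence between the sample laws is at most $(1+\epsilon^2\int\chi^2)^n-1\le Cc_0^2$. Since $z_2^T\dot\gamma\ge\kappa/K$, the values of $\gamma(\tau)$ differ by at least $c\kappa/\sqrt n$.

(b) For $n\kappa\ge1$, add $c_0\kappa h^2\phi\{(u-\tau)/h\}e$ to $\gamma(u)$. Here $\phi$ is smooth, has compact support in $J-\tau$, and satisfies $\phi(0)=1$. This changes $\dot\eta$ by $O(c_0h)$ and $\ddot\eta$ by $O(c_0)$, so the law remains in $\mathcal P(\kappa)$.

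Generate both samples from the same $(U_i,v_i)$. A curve changes only if $|U_i-\tau|\le h$ and $z_{1i}$ lies in an interval of length $Cc_0\kappa h^2$ determined by $(U_i,w_i)$. The samples thus differ with probability at most $Cc_0n\kappa h^3=Cc_0$. The parameters differ by $c_0\kappa^{1/3}n^{-2/3}$.

(c) Add $c_0e/n$ to $\gamma(u)$ at every level. Under the same coupling, the samples differ with probability at most $Cc_0$.

When $n\kappa<1$, the middle term of $r_n(\kappa)$ is below $1/n$, so (b) is not needed. Taking the largest of the separations proves (i).

**Part (ii).** Observing $(U,v)$ in the submodel is at least as informative as observing the data. This experiment is differentiable in quadratic mean, with Fisher information $\int\chi^2/\nu$. Each perturbation $\epsilon=t/\sqrt n$ eventually lies in the stated neighbourhood.

By (S9) and the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), the limit inferior is at least $EL\{\sigma_\chi\dot\eta(\tau)Z\}$, where
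$$\sigma_\chi^2=\nu\Big(\int_0^\tau\chi\Big)^2\Big/\int_0^1\chi^2.$$
Letting $\chi$ tend to $I(\cdot\le\tau)-\tau$ in $L_2$ gives $\sigma_\chi^2\to\nu\tau(1-\tau)=\sigma^2$.

For attainment, take any $P_n\in\mathcal P(1)$ converging to $P_\pi$ in total variation. Loss differences are bounded on $\Theta$, so (S3), applied at each $u\in J$, gives $\eta_{P_n}(u)\to\eta(u)$. The bound on second derivatives then gives $\dot\eta_{P_n}(\tau)\to\dot\eta(\tau)$.

Under $P_n$, we have $I(U_j\le\tau)=I\{y_j\le Q_j(v;\eta_{P_n}(\tau))\}$ almost surely. These functions converge $P_\pi$-almost surely to their counterparts for $P_\pi$, so $\sigma_{P_n}\to\sigma$. Theorem 3(iii) and the Lindeberg central limit theorem give the limit $\sigma\dot\eta(\tau)Z$ along every such sequence. Since $L$ is bounded and continuous, the supremum of the risks converges to the bound. ∎
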